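# Buying Data from Privacy-Aware Individuals: A Short Proof via the Option to Opt Out

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ying and Zhang proved that, when payments may be negative, an analyst can learn a binary state from locally privatized reports to any fixed accuracy, at a Bayesian Nash equilibrium whose total expected payment vanishes as the population grows. In their model the prior is known, and privacy valuations are i.i.d., independent of the data, and can be arbitrarily close to zero. We give a short proof of this theorem that never computes a best response. Each individual is offered a small bet on the state with an entry fee, and the bet is settled against an unbiased estimate formed from the other reports. Because she may decline the bet, any optimal behavior supplies an amount of information at least proportional to her probability of participating. Chebyshev's inequality then gives the theorem. A second short argument recovers the threshold equilibrium and the explicit payment bound of the original paper. It also reduces the expected number of participants required for error probability $\delta$ from order $1/\delta$ to order $\ln(1/\delta)$.

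## 1 Introduction

An analyst who buys personal data from people who distrust her faces two unknowns. She cannot see how much noise a person has added to a report, and she cannot see how much that person values privacy. Wang, Ying and Zhang [12] studied this problem for a binary state $W$, of which each of $N$ individuals holds a noisy private copy. Their main theorem says that negative payments make any fixed accuracy attainable, in equilibrium, at a total expected payment tending to zero with $N$.

**The original proof.** The mechanism of [12] compares each report with the majority of the other reports, using six coefficients built from binomial tails. After evaluating the expected payment, the proof solves a four-variable best-response problem in three steps. It then bounds the error by combining a concentration estimate for the number of participants with a Bhattacharyya sum over sets of participants.

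**Opting out as a guarantee of quality.** The theorem does not require knowing what the individuals do. Suppose for a moment that the state could be checked afterwards, and that participation meant paying a fee to bet on it. Nobody accepts a bet that loses money on average, so the accepted bets must be correlated with the state strongly enough to cover the fee. This guarantee depends on the ratio of the fee to the stake, and not on the size of the stake. A fixed expected number of participants therefore suffices at every stake, however small, and a large population contains that many people willing to bet. Finally, the state need not be checked, since risk-neutral individuals treat an unbiased estimate of it as the state itself.

**Main Results.** We work in the model of [12] and address two questions: (1) What is needed to make the payment vanish? (2) What more is needed for explicit strategies and rates?

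- **Vanishing payment.** We prove the main theorem of [12] by the argument above (Theorem 1). The complete proof is in Appendices A–C. Beyond elementary probability and analysis, it uses one standard selection theorem, only to break ties measurably. It does not need the distribution of valuations to be continuous, and it uses just three qualitative properties of differential privacy.
- **Explicit equilibrium and rate.** One inequality and one tangent line identify the threshold equilibrium, and one exponential moment bounds the error (Theorem 4). This yields Theorems 2 and 3 and Corollary 1 of [12], both for our mechanism and for the original one. Theorem 1 does not depend on this part.

**Related Work.** Ghosh and Roth [6] initiated the study of auctions for differential privacy. Ghosh et al. [5] treated unverifiable data using peer prediction [10]. The closest work to ours is [12] itself, and we know of no later simplification of its proof.

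Several of our ingredients are known. Hypothetical *genie-aided* payments, which depend on the true state and are weighted by the inverse prior, appear in [13]. There, and in [1], they guide the design of peer-based mechanisms. Scoring against a debiased noisy label is the method of Natarajan et al. [11], brought to peer prediction as surrogate scoring rules by Liu, Wang and Chen [9]. Side bets on correlated reports go back at least to Crémer and McLean [4]. Witkowski et al. [15] used negative payments to make low-quality agents stay out, and Bates et al. [2] draw statistical guarantees from an agent's decision to enter a contract. For Theorem 4 we reprove a binary case of the extremality of randomized response [14, 7], and we use Chernoff's method [3].

What we add is the observation that the participation constraint can replace the whole best-response analysis of [12], together with the resulting proofs. No result of [12] or [13] is assumed.

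## 2 Model

The model is that of [12]. We write the bits as $\pm1$ and opting out as $0$.

**Players and prior distributions.** There are $N$ risk-neutral individuals. The state $W\in\{-1,1\}$ has a distribution $P_W$ with both masses positive. Given $W$, the signals $S_1,\dots,S_N\in\{-1,1\}$ are independent, and each equals $W$ with probability $\theta\in(1/2,1)$. Put $\eta=2\theta-1$.

**Types and strategies.** The types $C_1,\dots,C_N$ are positive, i.i.d., and independent of the state and signals. Their CDF satisfies $F_C(c)>0$ for all $c>0$. In [12], $F_C$ is also continuous; we need this only in Theorem 4(c).

Individual $i$ sends a report $X_i\in\mathcal X=\{-1,0,1\}$, so $X_i^2$ indicates participation. A *channel* $Q$ is a pair of distributions $Q(\cdot\mid s)$ on $\mathcal X$, one for each signal $s$. The channels form a compact set $\mathcal Q$. A *strategy* is a Borel map $c\mapsto Q_c$ from types to channels. Individuals randomize independently.

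The channel $Q_\perp$ always opts out. For $0\le t<\infty$, the *randomized response* $\mathrm{RR}_t$ reports the signal with probability $e^t/(e^t+1)$ and its negative otherwise. Its bias is
$$\tau(t)=\frac{e^t-1}{e^t+1}.$$

**Payoff functions.** The privacy loss $\zeta(Q)$ is the least $t\ge0$ such that $Q(E\mid s)\le e^tQ(E\mid -s)$ for all $E\subseteq\mathcal X$ and both $s$. It is $+\infty$ if there is no such $t$. In particular, $\zeta(\mathrm{RR}_t)=t$. An individual of type $c$ who uses $Q$ has payoff equal to her payment minus $c\,\zeta(Q)$.

Theorems 1–3 use only the following properties of $\zeta:\mathcal Q\to[0,\infty]$:
$$\zeta\text{ is lower semicontinuous},\qquad \zeta(Q_\perp)=0,\qquad \zeta(\mathrm{RR}_t)<\infty\ \text{ for all }t. \tag{1}$$
The first holds because each set $\{\zeta\le t\}$ is defined by weak linear inequalities.

**Mechanism design.** The triple $(P_W,\theta,F_C)$ is public. The analyst announces a payment mechanism $\mathbf R:\mathcal X^N\to\mathbb R^N$, whose values may be negative.

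**Definition 1.** A strategy profile is a *Bayesian Nash equilibrium* if the channel of every type of every individual maximizes her expected payoff, given her type and the others' strategies. The equilibrium is *interim individually rational* if all these expected payoffs are nonnegative.

The analyst guesses $W$ from $\mathbf X=(X_1,\dots,X_N)$ by maximum likelihood. Her accuracy goal is $p_e\le\delta$, where $p_e$ is the probability of a wrong guess and $\delta\in(0,1)$ is given.

## 3 Asymptotically Optimal Mechanisms

**Theorem 1** (Theorem 1 of [12]). *In the model of Section 2, fix $\delta\in(0,1)$. For every sufficiently large $N$ there is a mechanism that pays zero to non-participants and has an interim individually rational Bayesian Nash equilibrium with $p_e\le\delta$. The mechanisms can be chosen so that the total expected payment at these equilibria tends to $0$ as $N\to\infty$.*

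Privacy costs are nonnegative, so no individually rational equilibrium has a negative total expected payment. These mechanisms are therefore asymptotically optimal.

We begin the construction with a bet on the true state. Fix a stake $\lambda>0$ and a relative fee $b\in(0,\eta)$, and let
$$r(x,w)=\lambda\,\frac{wx-bx^2}{2P_W(w)}.$$
For a report $X$ produced by the channel $Q$, define its *correlation* and its *participation rate* by
$$u(Q)=\frac12\sum_{w=\pm1}\mathbb E_Q[wX\mid W=w],\qquad v(Q)=\frac12\sum_{w=\pm1}\mathbb E_Q[X^2\mid W=w].$$
Every channel has $u\le v\le1$, and $\mathrm{RR}_t$ has $u=\eta\tau(t)$ and $v=1$. An individual of type $c$ who was paid $r(X,W)$ would have expected payoff
$$U_c(Q)=\lambda\bigl(u(Q)-b\,v(Q)\bigr)-c\,\zeta(Q). \tag{2}$$
Call a strategy $\sigma=(Q_c)$ *optimal* if $Q_c$ maximizes $U_c$ for every $c>0$.

**Lemma 1.** *An optimal strategy exists. For any optimal strategy, the averages $\bar u=\mathbb E\,u(Q_{C_1})$ and $\bar v=\mathbb E\,v(Q_{C_1})$ satisfy*
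$$\bar u\ \ge\ b\,\bar v\ >\ 0. \tag{3}$$

The proof is in Appendix A. Fix any optimal $\sigma$. Since types are independent of the state and signals, an individual $j$ who follows $\sigma$ has $\mathbb E[X_j\mid W]=m+\bar uW$ for a constant $m$. Hence
$$Z_j=\frac{X_j-m}{\bar u}\qquad\text{satisfies}\qquad\mathbb E[Z_j\mid W]=W. \tag{4}$$
The strategy $\sigma$, and with it $m$ and $\bar u$, comes from the one-person problem (2). Thus the following definition is not circular.

**Payment Mechanism** (parameters $\lambda$, $b$, $\sigma$ and an integer $n$ with $2\le n\le N$)

1. Individuals $1,\dots,n$ are *invited*. The others are paid zero whatever they report.
2. For each invited $i$ and each $w=\pm1$, set
$$J_{i,w}=\frac12\Bigl(1+\frac{w}{n-1}\sum_{j\le n,\ j\ne i}Z_j\Bigr).$$
3. Pay each invited $i$ the amount
$$R_i(\mathbf X)=\sum_{w=\pm1}J_{i,w}\,r(X_i,w). \tag{5}$$

Non-participants receive zero because $r(0,w)=0$.

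## 4 Bayesian Nash Equilibrium

When the other invited individuals follow $\sigma$, the weight $J_{i,w}$ is an unbiased estimate of the indicator of $\{W=w\}$. Individual $i$ then faces exactly the one-person problem (2).

**Theorem 2.** *The profile in which the invited individuals follow $\sigma$ and the others opt out is an interim individually rational Bayesian Nash equilibrium of the mechanism above. An invited individual of type $c$ has expected payment $\lambda\bigl(u(Q_c)-b\,v(Q_c)\bigr)$.*

The proof is in Appendix B. For Theorem 1, the only further information we need about $\sigma$ is (3).

## 5 Accuracy and Payment

We choose the stake first and the population afterwards.

**Parameter Selection Procedure.** Given $\lambda>0$ and $b\in(0,\eta)$, choose an optimal strategy and let
$$n=\Bigl\lceil\frac{2}{b^2\delta\,\bar v}\Bigr\rceil .$$
Note that $n\ge2$. Take any $N\ge n$.

**Theorem 3.** *With these parameters, the equilibrium of Theorem 2 has $p_e\le\delta$ and*
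$$\mathbb E\sum_{i=1}^NR_i(\mathbf X)\ \le\ \lambda\Bigl(\frac{2}{b^2\delta}+1\Bigr).$$

The factor in parentheses does not depend on $\lambda$, so Theorem 1 follows by letting $\lambda$ tend to zero slowly. Both proofs are in Appendix C.

**Explicit thresholds and rates.** We now turn to the finer statements of [12], which use the specific form of $\zeta$. Given a threshold $c_{\rm th}>0$ and a quality level $\epsilon>0$, set
$$\lambda=\frac{c_{\rm th}}{\eta\,\tau'(\epsilon)},\qquad b=\eta\bigl(\tau(\epsilon)-\epsilon\tau'(\epsilon)\bigr),\qquad D=-\tfrac12\ln\bigl(1-\eta^2\tau(\epsilon)^2\bigr). \tag{6}$$
On $[0,\infty)$, the derivative $\tau'(t)=2e^t/(e^t+1)^2$ decreases strictly to $0$. Since $\tau(0)=0$, this gives $0<b<\eta$. It also shows that for $0<c\le c_{\rm th}$ the equation
$$\tau'(\xi)=\frac{c}{c_{\rm th}}\,\tau'(\epsilon)$$
has a unique solution $\xi(c)\ge\epsilon$, continuous in $c$. Both $D$ and $\xi$ agree with the quantities of the same names in [12].

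**Theorem 4.** *Let $\zeta$ be the differential privacy loss of Section 2. Use the parameters (6) and $n=N\ge2$, and put $p=F_C(c_{\rm th})$.*

*(a) The strategy that uses $\mathrm{RR}_{\xi(c)}$ for $c\le c_{\rm th}$ and opts out for $c>c_{\rm th}$ is optimal. In the resulting equilibrium, a participant reports her signal with probability at least $e^\epsilon/(e^\epsilon+1)$, and her expected payment is at most $c_{\rm th}(1+e^{-\epsilon}+\epsilon)$.*

*(b) At this equilibrium, majority vote is a maximum likelihood decision, and*
$$p_e\le\exp\bigl(-Np(1-e^{-D})\bigr).$$

*(c) Suppose $F_C$ is continuous. Fix $K\ge(1+1/D)\ln(1/\delta)$, and for $N>K$ take $c_{\rm th}=\inf\{c:F_C(c)=K/N\}$. Then $p_e\le\delta$ and*
$$\mathbb E\sum_{i=1}^NR_i(\mathbf X)\ \le\ c_{\rm th}\,K\,(1+e^{-\epsilon}+\epsilon),$$
*which tends to $0$ as $N\to\infty$.*

The proof is in Appendix D. Theorem 3 of [12] has the bound in (c) with $K=\rho(\epsilon)n_e(\epsilon)$, in the notation used there. By the definitions of those quantities,
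$$\rho(\epsilon)n_e(\epsilon)\ \ge\ \frac2\delta+\frac{2\ln(2/\delta)}{D}\ >\ \Bigl(1+\frac1D\Bigr)\ln\frac1\delta .$$
So (c) includes the parameter choice of [12] and also permits a smaller one. Appendix D ends by showing that the proof applies to the original mechanism as well.

## 6 Conclusions

In the model of [12], the total payment can be made to vanish because an entry fee guarantees the quality of the reports at every stake. This argument does not require solving for the equilibrium. It applies to any privacy loss satisfying (1), for example the mutual information between signal and report. The exact form of differential privacy is needed only for the explicit strategies and constants. As in [12], the analyst must know the prior and be able to collect negative payments, and the guarantees concern one equilibrium rather than all of them.

# APPENDIX

## A Proof of Lemma 1

*Existence.* We use the following case of the selection theorem of [8]. If $\mathcal Q$ is a compact metric space and $G\subseteq(0,\infty)\times\mathcal Q$ is closed, with a nonempty section over each $c>0$, then $G$ contains the graph of a Borel map $(0,\infty)\to\mathcal Q$.

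By (1), $U_c$ is upper semicontinuous on $\mathcal Q$, so it attains a maximum $V(c)\in[0,\lambda]$. As a supremum of affine functions, $V$ is convex, and hence continuous on $(0,\infty)$. Therefore $G=\{(c,Q):U_c(Q)\ge V(c)\}$ is closed, and a Borel selection from it is an optimal strategy.

*Inequality (3).* Optimality gives $U_c(Q_c)\ge U_c(Q_\perp)=0$. Since $\zeta\ge0$, it follows that $u(Q_c)\ge b\,v(Q_c)$. Averaging over types gives $\bar u\ge b\bar v$.

Now fix $t$ with $\eta\tau(t)>b$. For all sufficiently small $c$,
$$\lambda\,v(Q_c)\ \ge\ U_c(Q_c)\ \ge\ U_c(\mathrm{RR}_t)=\lambda\bigl(\eta\tau(t)-b\bigr)-c\,\zeta(\mathrm{RR}_t)\ >\ 0.$$
These types have positive probability, so $\bar v>0$. ∎

## B Proof of Theorem 2

Let $i$ be invited, and let all other individuals follow the stated profile. By (4),
$$\mathbb E[J_{i,w}\mid W]=\mathbf 1_{\{W=w\}}. \tag{7}$$
The weights $J_{i,w}$ depend only on the other reports. Given $W$, they are therefore independent of $(X_i,C_i)$, whatever strategy $i$ uses. By (5) and (7),
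$$\mathbb E[R_i(\mathbf X)\mid W,X_i,C_i]=r(X_i,W).$$
So type $c$, using any channel $Q$, has expected payment $\lambda(u(Q)-b\,v(Q))$ and expected payoff $U_c(Q)$. The channel $Q_c$ maximizes this payoff, and the maximum is nonnegative. An uninvited individual is always paid zero, so opting out is a best response for her and has payoff zero. ∎

## C Proofs of Theorems 3 and 1

*Proof of Theorem 3.* Consider the test that guesses the sign of $\bar Z=\frac1n\sum_{j\le n}Z_j$. It can err only if $|\bar Z-W|\ge1$. Given $W$, the $Z_j$ are i.i.d. with mean $W$. By Chebyshev's inequality and (3), the two conditional error probabilities have sum at most
$$\sum_{w=\pm1}\frac{\operatorname{Var}(X_1\mid W=w)}{n\bar u^2}\ \le\ \frac{2\bar v}{n\bar u^2}\ \le\ \frac{2}{b^2n\bar v}\ \le\ \delta .$$
Maximum likelihood minimizes the sum of the two conditional error probabilities, and $p_e$ is a weighted average of them. Hence $p_e\le\delta$.

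By Theorem 2 and $\bar u\le\bar v\le1$, the total expected payment is
$$n\lambda(\bar u-b\bar v)\ \le\ \lambda\,n\bar v\ \le\ \lambda\Bigl(\frac2{b^2\delta}+1\Bigr).\qquad∎$$

*Proof of Theorem 1.* Take $b=\eta/2$, and let $n_k$ be the value of $n$ selected for the stake $\lambda=1/k$. For $N\ge n_1$, let $k(N)$ be the largest integer $k\le N$ with $n_k\le N$, and use the mechanism with stake $1/k(N)$. By Theorems 2 and 3, it has an equilibrium with the required properties and total expected payment at most
$$\frac{1}{k(N)}\Bigl(\frac{8}{\eta^2\delta}+1\Bigr).$$
Since $k(N)\ge k$ whenever $N\ge\max\{k,n_k\}$, this tends to zero. ∎

## D Proof of Theorem 4

**(a)** We have $\sum_w\mathbb P(S_i=s\mid W=w)=1$ and $\sum_ww\,\mathbb P(S_i=s\mid W=w)=\eta s$. Hence
$$u(Q)=\frac\eta2\sum_{x=\pm1}\bigl(Q(x\mid x)-Q(x\mid -x)\bigr),\qquad v(Q)=\frac12\sum_{x=\pm1}\bigl(Q(x\mid x)+Q(x\mid -x)\bigr).$$
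Channels with infinite privacy loss are never optimal, so let $t=\zeta(Q)<\infty$. The inequality $y\le e^ty'$ is equivalent to $y-y'\le\tau(t)(y+y')$. Applying it to each summand gives $u(Q)\le\eta\tau(t)\,v(Q)$.

Put $\varphi(t)=\lambda(\eta\tau(t)-b)$. Since $0\le v(Q)\le1$,
$$U_c(Q)\ \le\ v(Q)\varphi(t)-ct\ \le\ v(Q)\bigl(\varphi(t)-ct\bigr),\qquad\text{while}\qquad U_c(\mathrm{RR}_t)=\varphi(t)-ct. \tag{8}$$
By (6), the concave function $\varphi$ on $[0,\infty)$ is tangent to the line $t\mapsto c_{\rm th}t$ at $t=\epsilon$.

- If $c>c_{\rm th}$, then $\varphi(t)\le c_{\rm th}t\le ct$ for all $t\ge0$. By (8), opting out is optimal.
- If $c\le c_{\rm th}$, then $\varphi'(\xi(c))=c$, so $\xi(c)$ maximizes $\varphi(t)-ct$. The maximum is at least $(c_{\rm th}-c)\epsilon\ge0$. By (8), $\mathrm{RR}_{\xi(c)}$ is optimal.

Theorem 2 now gives the equilibrium, and the quality guarantee follows from $\xi(c)\ge\epsilon$. A participant of type $c$ has expected payment
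$$\varphi(\xi(c))\ \le\ \lambda(\eta-b)=c_{\rm th}\Bigl(\frac{1-\tau(\epsilon)}{\tau'(\epsilon)}+\epsilon\Bigr)=c_{\rm th}(1+e^{-\epsilon}+\epsilon). \tag{9}$$

**(b)** Given either value of $W$, the variables $WX_i$ are i.i.d. They take the values $1,-1,0$ with probabilities $p\alpha$, $p(1-\alpha)$, $1-p$, where
$$2\alpha-1=\eta\,\mathbb E\bigl[\tau(\xi(C_1))\mid C_1\le c_{\rm th}\bigr]\in[\eta\tau(\epsilon),\eta].$$
The likelihood ratio of $W=1$ to $W=-1$ is $(\alpha/(1-\alpha))^{\sum_iX_i}$, so majority vote is a maximum likelihood decision. It can err only if $\sum_iWX_i\le0$. With $z=\sqrt{(1-\alpha)/\alpha}<1$, Markov's inequality gives
$$p_e\le\mathbb E\,z^{\sum_iWX_i}=\Bigl(1-p+2p\sqrt{\alpha(1-\alpha)}\Bigr)^N\le\bigl(1-p+pe^{-D}\bigr)^N\le e^{-Np(1-e^{-D})}.$$

**(c)** Continuity of $F_C$ gives $c_{\rm th}>0$ and $Np=K$. From $e^D\ge1+D$ we get $1-e^{-D}\ge D/(1+D)$, so (b) gives $p_e\le\delta$. The expected number of participants is $K$, so (9) gives the payment bound. For each fixed $c>0$, we have $K/N<F_C(c)$ for large $N$, and then $c_{\rm th}<c$. Thus $c_{\rm th}\to0$. ∎

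**The original mechanism.** Appendix B uses only that the weights in (5) depend on the other reports and satisfy (7). We check that the mechanism of [12] has this form at the threshold profile of (a).

Let $L$ be the number of participants other than $i$. It is independent of $W$. Let $M\in\{0,1\}$ indicate that a strict majority of these participants report $+1$, and put $\beta_w=\mathbb P(M=1\mid W=w,L)$. For $L\ge1$ we have $\beta_1>\beta_{-1}$, because $\alpha>1/2$. Define
$$J'_{i,w}=\frac{w\,(M-\beta_{-w})}{\mathbb P(L\ge1)\,(\beta_1-\beta_{-1})}\quad\text{if }L\ge1,\qquad J'_{i,w}=0\quad\text{if }L=0 .$$
Given $W$ and a value $L\ge1$, the numerator has mean $(\beta_1-\beta_{-1})\mathbf 1_{\{W=w\}}$. So these weights satisfy (7).

In the notation of [12], $\beta_1=\beta^{(L+1)}$, $\beta_{-1}=\gamma^{(L+1)}-\beta^{(L+1)}$ and $\mathbb P(L\ge1)=P_{\ge1}$. After relabeling the bits, the six coefficients defined there are the following two-term sums, written over a common denominator:
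$$A_{x,M}=\sum_{w=\pm1}J'_{i,w}\,\frac{wx/\eta-1}{2P_W(w)},\qquad B_M=\sum_{w=\pm1}\frac{J'_{i,w}}{2P_W(w)}.$$
Their multipliers in [12] are $c_{\rm th}(e^\epsilon+1)^2/(2e^\epsilon)=\lambda\eta$ and $c_{\rm th}(1+e^{-\epsilon}+\epsilon)=\lambda(\eta-b)$. The payment for a report $x=\pm1$ is therefore
$$\lambda\eta\,A_{x,M}+\lambda(\eta-b)\,B_M=\sum_{w=\pm1}J'_{i,w}\,r(x,w).$$
This is (5) with the weights $J'_{i,w}$. Hence Theorem 4 holds for the mechanism of [12] as well.
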